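\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\one{\mathbf{1}}
\def\xm{x_{\min}}
\def\tmin{\theta_{\min}}
\def\tm{\theta_{\max}}

\begin{document}

\title{On the Minimum Achievable Peak Age of Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information (AoI) measures how stale the latest update at a monitor is, and preempting a slow update can reduce it. Champati, Avula, Oechtering and Gross showed that, for i.i.d.\ service times, a fixed preemption threshold minimizes the average peak AoI (PAoI) among all randomized causal policies whose thresholds lie in a given compact interval above the smallest service time. Their proof uses two dynamic programs and a fixed-point argument. We replace it with one identity, adapted from the theory of restarts: the average PAoI of any such policy is an average of the values attained by fixed thresholds. The service time may have atoms or an infinite mean. The same accounting proves their characterization of the minimum achievable average PAoI, over all single-source single-server queues that learn a service time only by completing the service. If service times can be arbitrarily small, attaining this minimum may require thresholds that tend to zero.
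\end{abstract}

\section{Introduction}\label{sec:intro}
A monitor that tracks a remote source needs recent information about it. The Age of Information (AoI)~\cite{Kaul2011} quantifies this need: it is the time since the newest update held by the monitor was generated. The value of the AoI just before it drops is called a peak AoI (PAoI)~\cite{Costa2016}. For a source that generates updates at will, age-optimal policies without preemption were found in~\cite{Yates2015,Sun2017}.

Champati, Avula, Oechtering and Gross~\cite{Champati2020} allowed the source to abandon the update in service and send a new one. Their key theorem says that, for i.i.d.\ service times, a single fixed threshold for preemption minimizes the average PAoI among all randomized, history-dependent choices of thresholds from a compact interval. From it they derived a formula for the minimum average PAoI of a single-source single-server queue. The proof first solves a Markov decision problem across AoI peaks. It then solves a second one between two peaks, truncates its horizon, and passes to the limit with a contraction argument. This raises a natural question: \textit{is there a direct reason why neither memory nor randomization helps?}

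We give such a reason in two steps. First, we regroup the sum of the peaks so that each update pays for itself: a preempted update pays its threshold, and a received update pays twice its service time. Second, we take expectations one update at a time. The result is the identity
\[
\E[\text{cost of the $k$th reception}]=\E[\varphi(\theta_{n_k})].
\]
Here $\varphi(\theta)$ is the average PAoI under the fixed threshold $\theta$, and $\theta_{n_k}$ is the threshold that was given to the $k$th received update. An average of values of $\varphi$ is at least the minimum of $\varphi$, and this is the theorem. The second step adapts the averaging argument of Luby, Sinclair and Zuckerman~\cite{Luby1993} for restarting randomized algorithms.

The same accounting gives a lower bound for every single-server queue whose scheduler does not know service times in advance. In~\cite{Champati2020}, the passage to general queues is argued informally. We prove it, and we make explicit the conventions that the resulting formula needs. No result of~\cite{Champati2020} is used in our proofs.

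Section~\ref{sec:prob} states the problem, and Section~\ref{sec:prelim} proves the identity. Section~\ref{sec:opt} contains the two theorems. Section~\ref{sec:preempt} recovers the test for when preemptions help. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Statement}\label{sec:prob}
A source sends updates to a monitor through one server. Update $n\ge1$ is generated at time $S_n$, needs $X_n$ units of service, and is received at time $D_n$. We put $D_n=\infty$ if it is never completed. The $X_n$ are i.i.d.\ copies of a random variable $X$ with $0<X<\infty$.\footnote{If $\P(X=0)>0$, several receptions can coincide. When each is counted as a peak, Theorem~\ref{thm:fixed} holds with the same proof, and the minimum in Theorem~\ref{thm:min} is trivially zero, attained by thresholds that tend to zero.} Let $F$ be the distribution function of $X$, and let $\xm$ be the smallest point of its support. We assume neither a density nor a finite mean.

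A \textit{work-conserving causal policy} sets $S_1=0$ and gives update $n$ a threshold $\theta_n\in(0,\infty]$. The update is received if $X_n\le\theta_n$ and is preempted otherwise. In both cases
\[
S_{n+1}=S_n+\min(X_n,\theta_n).
\]
The threshold $\theta_n$ may depend on everything observed up to time $S_n$ and on randomization that is independent of the service times. In particular, $X_n$ is independent of $(\theta_1,\dots,\theta_n,X_1,\dots,X_{n-1})$. Three such policies have names.
\begin{itemize}
\item The \textit{fixed-threshold policy} $\bm s_\theta$ uses $\theta_n=\theta$ for all $n$.
\item The \textit{zero-wait policy} $\bm s_{\mathrm Z}=\bm s_\infty$ never preempts.
\item The \textit{$\xm$-threshold policy} is $\underline{\bm s}=\bm s_{\xm}$, when $\xm>0$.
\end{itemize}

The monitor starts with an update $0$, for which $D_0=0$ and $S_0=-\Delta(0)$. The initial age $\Delta(0)$ is positive and has finite mean. The AoI at time $t$ is
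\[
\Delta(t)=t-\max\{S_n: D_n\le t\}.
\]
Let $n_k$ be the update whose reception causes the $k$th drop of the AoI, and let $n_0=0$. Under a work-conserving policy every reception causes a drop. The $k$th peak is $A_k=D_{n_k}-S_{n_{k-1}}$, with $A_k=\infty$ if there is no $k$th drop. The average PAoI of a policy $\bm s$ is
\begin{equation}\label{eq:zeta}
\zeta(\bm s)=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E[A_k],
\end{equation}
and the problem is to minimize it. In~\cite{Champati2020} the limit is required to exist. Our lower bounds do not need this, and the limit does exist for every optimal policy that we exhibit.

\section{Threshold Policies and Auxiliary Results}\label{sec:prelim}
\begin{definition}
Fix $\xm<\tmin\le\tm<\infty$. The class $\mathcal S_{\mathrm T}$ of \textit{randomized-threshold causal policies} consists of the work-conserving causal policies with $\theta_n\in[\tmin,\tm]$ for all $n$.
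\end{definition}

Let $Y_k=D_{n_k}-D_{n_{k-1}}$ be the time between two drops, and let $\check X_k=D_{n_k}-S_{n_k}$ be the AoI just after the $k$th drop. Then $A_k=\check X_{k-1}+Y_k$. We pair $Y_k$ with $\check X_k$ instead, and define the \textit{cost of the $k$th reception} as
\[
C_k=Y_k+\check X_k .
\]
All of these are infinite if there is no $k$th drop. The first lemma holds for any way of generating and serving updates.

\begin{lemma}\label{lem:regroup}
Replacing $A_k$ by $C_k$ in~\eqref{eq:zeta} changes neither the value nor the existence of the limit.
\end{lemma}
\begin{proof}
We have
\[
\sum_{k=1}^{K}A_k\;\le\;\Delta(0)+\sum_{k=1}^{K}C_k\;\le\;\sum_{k=1}^{K+1}A_k ,
\]
because these are consecutive partial sums of the nonnegative series $\check X_0+Y_1+\check X_1+Y_2+\cdots$. Take expectations and divide by $K$.
\end{proof}

For $\theta\in(0,\infty]$, define
\begin{equation}\label{eq:phi}
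c(\theta)=\E\big[\min(X,\theta)+X\one\{X\le\theta\}\big],\quad
\varphi(\theta)=\frac{c(\theta)}{F(\theta)},
\end{equation}
with $\varphi(\theta)=\infty$ if $F(\theta)=0$. Thus $c(\theta)$ is the mean cost of one update with threshold $\theta$, and $F(\theta)$ is its chance of being received. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:identity}
Consider a work-conserving causal policy under which, almost surely, $F(\theta_n)>0$ for all $n$ and infinitely many updates are received. Then, for every $k\ge1$,
\[
\E[C_k]=\E[\varphi(\theta_{n_k})].
\]
\end{lemma}
\begin{proof}
Let $B_n$ be the indicator that exactly $k-1$ of the updates $1,\dots,n-1$ are received, that is, that $n_{k-1}<n\le n_k$. Then
\[
C_k=\sum_{n\ge1}B_n\big(\min(X_n,\theta_n)+X_n\one\{X_n\le\theta_n\}\big)
\]
and $\one\{n_k=n\}=B_n\one\{X_n\le\theta_n\}$. All terms are nonnegative, and $X_n$ is independent of $(B_n,\theta_n)$. Hence
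\begin{align*}
\E[C_k]&=\sum_{n}\E[B_n\,c(\theta_n)]
=\sum_{n}\E[B_n\,F(\theta_n)\,\varphi(\theta_n)]\\
&=\sum_{n}\E[\one\{n_k=n\}\,\varphi(\theta_n)]
=\E[\varphi(\theta_{n_k})].\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:fixed}
For every $\theta\in(0,\infty]$ we have $\zeta(\bm s_\theta)=\varphi(\theta)$. In particular, $\zeta(\bm s_{\mathrm Z})=2\E[X]$.
\end{corollary}
\begin{proof}
If $F(\theta)>0$, apply Lemmas~\ref{lem:regroup} and~\ref{lem:identity} with $\theta_n=\theta$. Otherwise no update is received, and both sides are infinite.
\end{proof}

It remains to see that a best fixed threshold exists.

\begin{lemma}\label{lem:exists}
If $0<a<\infty$, $a\le b\le\infty$ and $F(b)>0$, then $\varphi$ attains its minimum on $[a,b]$, and this minimum is finite.
\end{lemma}
\begin{proof}
When $F$ is continuous, $\varphi$ is a continuous map from the compact set $[a,b]$ to $(0,\infty]$, and it is finite at some point. Appendix~\ref{app:exists} gives a proof that allows atoms.
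\end{proof}

\section{Minimum Achievable Average PAoI}\label{sec:opt}
We can now prove the key result, Theorem~1 of~\cite{Champati2020}.

\begin{theorem}\label{thm:fixed}
There is a threshold $\theta^\dagger$ that minimizes $\zeta(\bm s_\theta)$ over $\theta\in[\tmin,\tm]$, and the fixed-threshold policy $\bm s_{\theta^\dagger}$ is optimal in $\mathcal S_{\mathrm T}$.
\end{theorem}
\begin{proof}
The minimizer exists by Corollary~\ref{cor:fixed} and Lemma~\ref{lem:exists}. Let $\bm s\in\mathcal S_{\mathrm T}$. Given the past, each update is received with probability at least $F(\tmin)>0$, so infinitely many are received almost surely. By Lemma~\ref{lem:identity},
\[
\E[C_k]=\E[\varphi(\theta_{n_k})]\ge\varphi(\theta^\dagger)\quad\text{for every }k.
\]
Lemma~\ref{lem:regroup} now gives $\zeta(\bm s)\ge\varphi(\theta^\dagger)=\zeta(\bm s_{\theta^\dagger})$.
\end{proof}

Theorem~2 of~\cite{Champati2020} concerns arbitrary queues, so we first say what these are. Let $w_n(t)$ be the amount of service that update $n$ has received by time $t$.

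\begin{definition}\label{def:queue}
Let $U$ be a random element, independent of the service times, that contains the initial age, any external arrivals and any randomization. A \textit{single-source single-server queueing system} is a measurable rule that maps $(U,X_1,X_2,\dots)$ to generation times $S_n\ge0$ and continuous nondecreasing functions $w_n\ge0$. Update $n$ is received when $w_n$ first reaches $X_n$. We require two properties.
\begin{enumerate}
\item[(i)] \textit{One server:} $\sum_n w_n(t)\le t$ and $w_n(t)\le(t-S_n)^+$.
\item[(ii)] \textit{Causality:} suppose that $X_n$ alone is changed, from $x$ to $x'$. Up to and including the first time that $w_n$ reaches $\min(x,x')$, or forever if it never does, no $w_j$ changes, and neither does the generation time of any update that has had service.
\end{enumerate}
If several updates are received together at the $k$th drop, $n_k$ is the freshest of them, with ties broken by index.
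\end{definition}

This covers the policies of Section~\ref{sec:prob}. It also covers FCFS, LCFS, processor sharing, idling, discarding, and preemption with or without resumption. Some form of (ii) is necessary, since a scheduler that saw service times in advance could discard the long updates at no cost. Let $\zeta^*$ be the infimum of the average PAoI over all these systems, and put
\[
m=\inf_{0<\theta\le\infty}\varphi(\theta)<\infty .
\]

\begin{lemma}\label{lem:queue}
In every system of Definition~\ref{def:queue}, $\sum_{k=1}^K\E[C_k]\ge Km$ for all $K$.
\end{lemma}
\begin{proof}
We again charge each update separately. Once all other randomness is fixed, causality bounds its charge from below by that of an update with a threshold. Appendix~\ref{app:queue} has the details.
\end{proof}

When $\xm=0$, the threshold $\xm$ never lets time advance, and it has to be read as a limit. We therefore define $\varphi(0)=\liminf_{\theta\downarrow0}\varphi(\theta)$. When $\xm>0$, we have $\varphi(\xm)=\zeta(\underline{\bm s})$ by Corollary~\ref{cor:fixed}.

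\begin{theorem}\label{thm:min}
Over all systems of Definition~\ref{def:queue}, the minimum achievable average PAoI is $\zeta^*=m$, and a work-conserving causal policy attains it. If $\tmin$ is close enough to $\xm$ and $\tm$ is large enough, then
\begin{equation}\label{eq:three}
\zeta^*=\min\big(\zeta(\bm s_{\theta^\dagger}),\;2\E[X],\;\varphi(\xm)\big).
\end{equation}
If $\varphi$ attains its infimum on $(0,\infty]$, as it does whenever $\xm>0$, then for such $\tmin,\tm$ one of $\bm s_{\theta^\dagger}$, $\bm s_{\mathrm Z}$ and $\underline{\bm s}$ is optimal. Otherwise $\zeta^*=\varphi(0)$, and it is attained by thresholds that tend to zero.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:regroup} and~\ref{lem:queue} give $\zeta^*\ge m$. Each of the three terms in~\eqref{eq:three} is also at least $m$.

Suppose that $\varphi(\theta^*)=m$ for some $\theta^*\in(0,\infty]$. If $\xm>0$ this holds by Lemma~\ref{lem:exists} on $[\xm,\infty]$, since $\varphi=\infty$ below $\xm$. Then $\zeta(\bm s_{\theta^*})=m$. Moreover, $\theta^*$ equals $\xm$, or equals $\infty$, or lies in every sufficiently wide interval $[\tmin,\tm]$. This proves~\eqref{eq:three} and identifies the optimal policy.

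Suppose instead that the infimum is not attained, so that $\xm=0$. By Lemma~\ref{lem:exists}, $\varphi$ has a minimizer $\vartheta_k$ on $[1/k,\infty]$, and $\varphi(\vartheta_k)>m$. Since $\varphi(\vartheta_k)\downarrow m$, it follows that $\vartheta_k\to0$ and $\varphi(0)=m$. Use the threshold $\vartheta_k$ between the $(k-1)$th and the $k$th reception. Lemma~\ref{lem:identity} gives $\E[C_k]=\varphi(\vartheta_k)\to m$, so this policy attains $m$ by Lemma~\ref{lem:regroup}.
\end{proof}

The condition on $\tmin$ and $\tm$ is the one described in~\cite{Champati2020} just before their Theorem~2. The last case of the theorem does occur. For exponential service with rate $\lambda$,
\[
\varphi(\theta)=1/\lambda+\E[X\mid X\le\theta],
\]
so $\zeta^*=1/\lambda$ and no positive fixed threshold attains it. This agrees with the numerical observation in~\cite{Champati2020} that the best threshold approaches zero.

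\section{When are Preemptions Beneficial?}\label{sec:preempt}
Preemptions are called beneficial if $\zeta^*<2\E[X]$. This always holds when $\E[X]=\infty$, because $m$ is finite. For a finite mean, the sufficient condition in~\cite[Lemma~3]{Champati2020} is also necessary, as the equivalences in its proof suggest.

\begin{corollary}
If $\E[X]<\infty$, preemptions are beneficial if and only if some $\theta>0$ with $\P(X>\theta)>0$ satisfies
\[
\E[X-\theta\mid X>\theta]+\theta/2>\E[X].
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:min}, they are beneficial if and only if $c(\theta)<2\E[X]F(\theta)$ for some finite $\theta>0$. By~\eqref{eq:phi},
\[
c(\theta)-2\E[X]F(\theta)=\E\big[(\theta+2\E[X]-2X)\one\{X>\theta\}\big],
\]
which is negative exactly under the stated condition.
\end{proof}

\section{Related Work}\label{sec:related}
The two theorems are due to Champati et al.~\cite{Champati2020}, who later extended the model to include a request delay~\cite{Champati2021}. Our comparison is with the proof in~\cite{Champati2020}. The function $c$ appears there as the stage cost of the second dynamic program. Lemma~\ref{lem:regroup} takes the place of the first dynamic program. Lemma~\ref{lem:identity} takes the place of the second one, of the fixed-point argument, and of the separate series computation of $\zeta(\bm s_\theta)$.

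Zhu and Gong~\cite{Zhu2024} studied the PAoI with a transmission stage followed by a computation stage. In the preemptive case they first prove that a stationary deterministic policy is optimal. They then evaluate such policies by Wald's equation, with a per-update cost that reduces to ours when the transmission time is zero. Lemma~\ref{lem:identity} is a Wald-type computation too. It applies directly to history-dependent policies, so no reduction to stationary ones is needed.

The idea closest to ours comes from restart theory. Luby, Sinclair and Zuckerman~\cite{Luby1993} proved that a fixed cutoff minimizes the expected running time of a restarted algorithm, by writing the value of a schedule as a convex combination of fixed-cutoff values. Continuous versions appear in~\cite{Pal2017,Lorenz2021}. Starkov and Belan~\cite{Starkov2022} gave a short proof that starts from an optimal schedule, whose existence it assumes. These works concern the time to a single completion. The authors of~\cite{Champati2020} cite~\cite{Luby1993} and point to the dependence between consecutive peaks as the added difficulty for the PAoI. Our observation is that Lemma~\ref{lem:regroup} removes this difficulty on each sample path, after which the averaging argument applies to adaptive thresholds.

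The appendices also use known ideas. Passing from a ratio $c/F$ to a difference $c-\mu F$ is the standard device of fractional programming~\cite{Dinkelbach1967}. Bounding each update separately by a break-even price follows the spirit of Weber's proof of the Gittins index theorem~\cite{Weber1992}.

Preemption for the time-average AoI was studied with fixed cutoffs in~\cite{Arafa2019} and over general causal policies in~\cite{Li2026}. Numerical results in~\cite{Li2026} show optimal thresholds that depend on the current AoI. We make no claim about that objective.

\section{Conclusion}\label{sec:conclusion}
With i.i.d.\ service times, the sum of the AoI peaks is, up to boundary terms, a sum of costs paid by individual updates. The expected cost of each reception under a threshold policy is then an average of fixed-threshold values. This proves the optimality of a fixed threshold in $\mathcal S_{\mathrm T}$ without dynamic programming. Charging updates in the same way yields the minimum average PAoI over all causal single-source single-server queues.

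\appendix
\subsection{Proof of Lemma~\ref{lem:exists}}\label{app:exists}
Let $\mu=\inf_{[a,b]}\varphi$. It is finite because $F(\theta)>0$ for some finite $\theta\in[a,b]$. Put
\begin{align*}
h(\theta)&=c(\theta)-\mu F(\theta)\\
&=\E[\min(X,\theta)]+\E[(X-\mu)\one\{X\le\theta\}].
\end{align*}
On $[a,b]$ we have $0\le h\le\varphi-\mu$, so the infimum of $h$ there is $0$.

The function $h$ is nondecreasing on $[\mu,\infty]$. It is right-continuous, and its jump at $\theta$ is $(\theta-\mu)\P(X=\theta)$, so it is lower semicontinuous on $(0,\mu]$. Hence $h$ attains its infimum over $[a,b]$: at $a$ if $\mu\le a$, and in the compact interval $[a,\min(b,\mu)]$ otherwise. At such a point $\mu F(\theta)=c(\theta)>0$, and so $\varphi(\theta)=\mu$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:queue}}\label{app:queue}
We may assume that the $K$th drop occurs almost surely, since otherwise $\E[C_K]=\infty$. Let $\tau=D_{n_K}$, and let $G_n$ be the event that $n\in\{n_1,\dots,n_K\}$. Charge update $n$ the amount
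\[
Q_n=w_n(\tau)+X_n\one\{G_n\}.
\]
By (i), $\sum_nw_n(\tau)\le\tau=\sum_{k\le K}Y_k$ and $X_{n_k}\le\check X_k$. Hence $\sum_nQ_n\le\sum_{k\le K}C_k$. As $\sum_n\P(G_n)=K$, it suffices to prove
\begin{equation}\label{eq:fair}
\E[Q_n]\ge m\,\P(G_n)\quad\text{for every }n.
\end{equation}

Fix $U$ and all $X_j$ with $j\ne n$. Write ``path $x$'' for the sample path with $X_n=x$, and let $J$ be the set of $x>0$ for which $G_n$ occurs on path $x$. We claim that, for every $\theta\in J$ and $x>0$,
\begin{equation}\label{eq:claim}
Q_n\ge\min(x,\theta)+x\one\{x\le\theta\}\quad\text{on path }x.
\end{equation}

Let $t$ be the first time at which $w_n$ reaches $\min(x,\theta)$ on path $\theta$. On that path, update $n$ causes one of the first $K$ drops at a time $D_n\ge t$, so fewer than $K$ drops occur strictly before $t$. By (ii), the same is true on path $x$. Thus on path $x$ we have $\tau\ge t$ and $w_n(\tau)\ge\min(x,\theta)$. This proves~\eqref{eq:claim} for $x\ge\theta$.

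If $x<\theta$, then update $n$ is received at time $t$ on path $x$, and strictly later on path $\theta$. Every other update received by time $t$ on path $x$ is also received by time $t$ on path $\theta$. It is therefore strictly older than update $n$, since update $n$ later causes a drop on path $\theta$. So on path $x$, update $n$ causes a drop at time $t$, and this drop is among the first $K$. Hence $G_n$ occurs, and~\eqref{eq:claim} follows.

Now integrate~\eqref{eq:claim} over $x$ with respect to $F$. The conditional mean of $Q_n$ is at least $c(\theta)\ge mF(\theta)$ for every $\theta\in J$. It is therefore at least
\[
m\sup_{\theta\in J}F(\theta)\ge m\,\P(X\in J),
\]
where the supremum is $0$ if $J$ is empty. The last probability is the conditional probability of $G_n$. Averaging over $U$ and the other service times gives~\eqref{eq:fair}. \hfill$\square$

\end{document}
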